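# BUDGET-DEPENDENT MINIMAX RATES OF STOCHASTIC APPROXIMATION WITH ADAPTIVELY CHOSEN COMMON RANDOM NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax convergence rates are derived for minimizing the mean of a bounded black-box simulation output that has jumps. The objective is strongly convex with $s\ge2$ bounded derivatives, and the simulation is driven by a fixed number $d$ of uniform random numbers. For $s=3$, L'Ecuyer and Yin obtained a mean square error of order $C^{-4/5}$ from a budget $C$, using finite differences with common random numbers. We assume that the output is Lipschitz on a ball of radius $t$ with probability $1-O(t)$, jointly in the parameter and the random numbers, and we let the optimizer choose the random numbers. For $s=3$, the optimal exponent is then $4/3,\,4/3,\,10/9,\,1$ for $d=1,2,3,4$, and $4(d-1)/(5d-9)$ for $d\ge5$. It exceeds $4/5$ for every $d$. For $d\ge5$, no design fixed in advance, such as stratification or randomized quasi-Monte Carlo, improves on $4/5$. For all $s$ and $d$, and for sufficiently large constants in the assumptions, the upper and lower bounds agree up to factors independent of the budget. We also show that adaptive choice gives no gain in order if the jump condition is imposed only in the parameter, or only on pairs of points.

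**Key words.** stochastic approximation, common random numbers, discontinuous sample paths, adaptive sampling, rate of convergence, lower bounds

**AMS subject classifications.** 62L20, 62C20, 65C05, 65Y20

## 1. Introduction, motivation, and examples

Let a simulation program return $X(\theta,\omega)$ when given a parameter $\theta\in\mathbb R^r$ and a vector $\omega\in[0,1)^d$ of random numbers, which we call the *seed*. We want the minimizer $\theta^*$ of

$$\alpha(\theta)=\int_{[0,1)^d}X(\theta,\omega)\,d\omega$$

over the closed Euclidean unit ball $G$. Stochastic approximation (SA) uses the recursion

$$\theta_{n+1}=\pi_G(\theta_n-a_n\psi_n),\tag{1.1}$$

where $\pi_G$ is the projection on $G$ and $\psi_n$ estimates the gradient $\alpha_\theta(\theta_n)$. A method has *exponent* $\eta$ if its mean square error (MSE) after $C$ evaluations of $X$ is $O(C^{-\eta})$.

L'Ecuyer and Yin [10] found the exponents of SA for a wide range of gradient estimators and budget allocations. In their setup CRN1, the sample function has a jump within distance $t$ of a given parameter with probability $O(t)$; this is their assumption (A12). Finite differences with common random numbers (CRN) then give $\eta=2/3$ when $\alpha$ has $s=2$ derivatives, and $\eta=4/5$ when $s=3$. Both are instances of

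$$\eta_0=\frac{2s-2}{2s-1}.\tag{1.2}$$

The seeds in [10] are independent draws. With a difference interval of length $c$, only a fraction $O(c)$ of them produce a jump, and these few account for most of the variance. But the seed is an input of the program, so the optimizer could search for the seeds that matter. How large can the exponent become?

We answer this question when the jump condition holds jointly in $(\theta,\omega)$, as specified in (B0) and (B2) below. If the seeds are fixed in advance, with any joint distribution, the optimal exponent is

$$\eta_1=\max\Big\{\eta_0,\ \Big(1+\frac1d\Big)\frac{s-1}{s}\Big\}.\tag{1.3}$$

If they may depend on earlier outputs, it is

$$\eta_2=\begin{cases}\Big(1+\dfrac{2}{\max(d,2)}\Big)\dfrac{s-1}{s},& d\le 2s-2,\\[3mm] \Big(\dfrac1{\eta_0}-\dfrac1{d-1}\Big)^{-1},& d\ge 2s-1.\end{cases}\tag{1.4}$$

In the single case $(s,d)=(2,3)$, the optimal MSE has an additional factor $(\ln C)^{3/2}$. One has $\eta_2>\eta_1$ for every $d\ge2$.

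Rates for finite differences with CRN and independent seeds appear in Glasserman and Yao [6], L'Ecuyer and Perron [9], and Dai [5]. Polyak and Tsybakov [14] found the minimax exponents for independent noise. Stratified designs give variance $O(N^{-1-1/d})$ for integrands with a regular jump set; see He and Owen [7]. The work closest to (1.3) is that of Ben Abdellah, L'Ecuyer, Owen, and Puchhammer [3], who obtained the exponent $\frac23(1+1/d)$ for stratified density estimation of a monotone output. Amici, Shashaani, and Jain [1] combine stratification with CRN when the noise in a difference is proportional to the distance between the two points. Our upper bounds with exponents $\eta_0$ and $\eta_1$ follow these known lines.

Concentrating evaluations near a singularity is also an established idea. See Press and Farrar [15] on recursive stratification, Plaskota and Wasilkowski [13] on univariate integration, and Castro, Willett, and Nowak [4] on regression. Heinrich [8] proved polynomial gains from adaptation in parametric integration. To our knowledge, the exponent (1.4), its optimality, and its separation from all designs fixed in advance are new. The main difficulty is that the jump condition allows thin features that a coarse grid does not detect. The cost of finding them determines the second line of (1.4).

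EXAMPLE 1.1. Let $X=F_0+F_1\,I[g\le0]$, where $F_0,F_1,g$ are bounded Lipschitz functions of $(\theta,\omega)$, unknown to the optimizer. Suppose that $g(\theta,\omega)$ has a density that is bounded uniformly in $\theta$. For instance, $g$ may be the slack before a deadline and $F_1$ a penalty. A jump within distance $t$ of $(\theta,\omega)$ requires $|g(\theta,\omega)|=O(t)$, which has probability $O(t)$. So the joint jump condition holds. The same argument applies with finitely many such indicators. □

Section 2 gives the assumptions. Section 3 describes the search for informative seeds and bounds the MSE of the resulting SA algorithm. Section 4 states the minimax rates, Section 5 compares them with those of [10], and Section 6 discusses their scope. The upper bounds are proved in Appendix 1 and the lower bounds in Appendix 2.

## 2. Model assumptions and admissible procedures

Fix integers $r,d\ge1$ and $s\ge2$, and a constant $K\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Balls and Lipschitz constants in (B1)–(B3) refer to the latter. The constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $(r,d,s,K)$. The following condition is always in force.

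**(B0)** $X$ is measurable and $|X|\le K$. The function $\alpha$ is $s$ times continuously differentiable on $\mathbb R^r$, and its derivatives of orders $1,\dots,s$ have operator norm at most $K$. Its Hessian is at least the identity on $G$, and $\alpha_\theta(\theta^*)=0$ at an interior point $\theta^*$ of $G$.

We consider three conditions on the jumps.

**(B1)** For every $\theta$ and $t>0$, the function $X(\cdot,\omega)$ is $K$-Lipschitz on the open ball of radius $t$ about $\theta$, except for $\omega$ in a set of volume at most $Kt$.

**(B2)** For every $\theta$ and $t>0$, one has $\operatorname{vol}J(\theta,t)\le Kt$. Here $J(\theta,t)$ is the set of $\omega$ for which $X$ fails to be $K$-Lipschitz on the open ball of radius $t$ about $(\theta,\omega)$ in $\mathbb R^r\times[0,1)^d$.

**(B3)** Whenever $|\theta-\tilde\theta|\le t$ and $|v|\le t$,
$$\int|X(\tilde\theta,\omega+v)-X(\theta,\omega)|\,d\omega\le Kt,$$
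where the integral is over those $\omega$ for which both seeds lie in $[0,1)^d$.

REMARK 2.1. Condition (B1) is (A12) of [10] with a modulus of continuity made explicit. Our main condition, (B2), extends it to the seed. The set $J(\theta,t)$ is relatively open, hence measurable. Clearly (B2) implies (B1). Splitting the integral according to $J(\theta,2t)$ shows that (B2) also implies (B3), with constant $K+4K^2$.

An *adaptive procedure* with budget $C$ evaluates $X$ at most $C$ times and returns an estimate $\hat\theta$. Each evaluation point $(\theta,\omega)$ may depend measurably on the earlier results and on independent randomization. The procedure knows $(r,d,s,K)$, but not $X$.

A procedure has *prescribed seeds* if, before any evaluation, it draws a list of at most $C$ seeds from an arbitrary joint distribution, and uses no others. It may still choose the parameters, and which listed seed to use next, adaptively. This covers independent sampling, stratification, and randomized quasi-Monte Carlo.

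The *minimax MSE* under given assumptions is $\inf\sup E\|\hat\theta-\theta^*\|^2$. The infimum is over procedures of the stated type with budget $C$, and the supremum is over models that satisfy the assumptions.

## 3. An upper bound on the MSE

We first integrate a function $g$ that vanishes outside a small unknown set $S=\{g\ne0\}$. Call the half-open dyadic cubes of side $2^{-j}$ the *cubes of level $j$*. Given integers $N\ge2$ and $L\ge0$, define sample sizes $\nu_1,\dots,\nu_L$ and a number $V_L$ by

$$(\nu_j,\ V_L)=\begin{cases}\big(\lceil N2^{-j/4}\rceil,\ 1\big),&d\le2,\\ \big(\lceil N/L\rceil,\ L^3\big),&d=3,\\ \big(\lceil N2^{-(L-j)/4}\rceil,\ 2^{L(d-3)}\big),&d\ge4.\end{cases}\tag{3.1}$$

The *search estimator* has two steps.

1. Set $R_0=[0,1)^d$. For $j=1,\dots,L$, evaluate $g$ at $m_j=\lceil\nu_j2^{-j(d-1)}\rceil$ independent uniform points in each cube of level $j$ contained in $R_{j-1}$. Let $R_j$ be the union of the cubes in which a nonzero value was seen, and put $D_j=R_{j-1}\setminus R_j$.
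2. Estimate the integral over each $D_j$ by crude Monte Carlo with $\nu_j$ fresh points, and the integral over $R_L$ with $N$ fresh points. Return the sum. Empty sets contribute zero.

A cube discarded by mistake is still sampled in Step 2, so such mistakes cause no bias.

LEMMA 3.1. *Let $A\ge1$. Suppose that $|g|\le A$ and that $S$ meets at most $A2^{j(d-1)}$ cubes of level $j$, for $0\le j\le L$. Then the search estimator is unbiased for $\int g$. It always uses $O(N+L+2^{L(d-1)})$ evaluations, and its variance is*

$$O\Big(\frac{V_L}{N^2}+\frac{2^{-L}\operatorname{vol}S}{N}\Big).\tag{3.2}$$

*The constants depend only on $A$ and $d$.*

The second term in (3.2) improves on the crude Monte Carlo bound by the factor $2^{-L}$. The first accounts for the parts of $S$ that the search misses.

For $i=0,1,2$, put $\varepsilon_i(N)=N^{-\eta_i}$, with one exception:

$$\varepsilon_2(N)=N^{-1}(\ln N)^{3/2}\qquad\text{if }(s,d)=(2,3).$$

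THEOREM 3.2. *Under* (B0) *and* (B2), *for every $\theta\in G$ and $N\ge2$ there is an estimator $\psi$ that uses $O(N)$ evaluations and satisfies*
$$E\|\psi-\alpha_\theta(\theta)\|^2\lesssim\varepsilon_2(N).$$
*With seeds drawn in advance, independently of $\theta$, the same holds with $\varepsilon_1$ under* (B0) *and* (B3), *and with $\varepsilon_0$ under* (B0) *and* (B1).

We use these estimators with a constant gain and geometrically increasing budgets, a schedule studied by Pasupathy, Glynn, Ghosh, and Hashemi [11].

COROLLARY 3.3. *In any of the three cases of Theorem* 3.2, *let $\varepsilon$ be the corresponding rate. Run* (1.1) *from $\theta_1\in G$ with $a_n=1/K$ and $N_n=\lceil2(1+1/K)^n\rceil$, using fresh randomization at each iteration. Then the first $n$ iterations use $O(N_n)$ evaluations, and*
$$E\|\theta_{n+1}-\theta^*\|^2\lesssim\varepsilon(N_n).$$
*Consequently, an MSE of $O(\varepsilon(C))$ is attainable with budget $C\ge2$.*

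## 4. Minimax convergence rates

Throughout this section, $C\ge2$ and $K\ge K_0(r,d,s)$, where $K_0$ is large enough for the classes to contain the models constructed in Appendix 2.

THEOREM 4.1. *Under* (B0) *and* (B2), *the minimax MSE of adaptive procedures is $\asymp C^{-\eta_2}$ if $(s,d)\neq(2,3)$, and $\asymp C^{-1}(\ln C)^{3/2}$ if $(s,d)=(2,3)$.*

The next result shows what is lost when the seeds are prescribed or when (B2) is weakened.

THEOREM 4.2. *Assume* (B0).

(a) *Under* (B2), *the minimax MSE of procedures with prescribed seeds is $\asymp C^{-\eta_1}$.*

(b) *Under* (B3), *the minimax MSE is $\asymp C^{-\eta_1}$ for both types of procedure.*

(c) *Under* (B1), *the minimax MSE is $\asymp C^{-\eta_0}$ for both types of procedure.*

REMARK 4.1. All these lower bounds remain valid if one evaluation at a seed $\omega$ reveals the entire function $X(\cdot,\omega)$. Thus neither pathwise derivatives in $\theta$ nor unlimited reuse of a seed improves the orders.

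REMARK 4.2. Condition (B3) limits the total amount of jumping, but allows the jumps to be scattered. Condition (B2) also forces them to lie in a fraction $O(2^{-j})$ of the cubes of each level $j$. A search can exploit this clustering, and part (b) shows that it gains nothing in order without it.

## 5. Specific setups and examples

EXAMPLE 5.1. The cases $s=2$ and $s=3$ correspond to the rows FDf (CRN1) and FDc (CRN1) of Table 5.1 in [10]. The table below compares those exponents with the optimal ones under (B0) and (B2). The asterisk marks the logarithmic factor.

TABLE 5.1. *Exponents of the MSE as a function of the budget*

| $s$ | method | $d=1$ | $2$ | $3$ | $4$ | $5$ | $d\ge6$ |
|---|---|---|---|---|---|---|---|
| 2 | SA of [10] | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| 2 | best with prescribed seeds | 1 | 3/4 | 2/3 | 2/3 | 2/3 | 2/3 |
| 2 | best adaptive | 1 | 1 | 1* | 6/7 | 4/5 | $\frac{2(d-1)}{3d-5}$ |
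| 3 | SA of [10] | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 |
| 3 | best with prescribed seeds | 4/3 | 1 | 8/9 | 5/6 | 4/5 | 4/5 |
| 3 | best adaptive | 4/3 | 4/3 | 10/9 | 1 | 1 | $\frac{4(d-1)}{5d-9}$ |

For $s=3$, the canonical rate $O(C^{-1})$ is attainable with prescribed seeds exactly when $d\le2$, and with adaptive seeds exactly when $d\le5$. □

EXAMPLE 5.2. For $2\le d\le2s-2$, the lower bound of Theorem 4.1 is proved with globally Lipschitz models. In this range, jumps satisfying (B2) do not change the order of the minimax MSE. For $d\ge2s-1$, the lower bound is proved with a known smooth cost plus a piecewise constant output. In that range, assuming more smoothness between the jumps would not help. □

## 6. Further remarks and conclusion

**6.1. Scope.** The budget counts evaluations, and the dimensions are fixed. Our constants grow at least exponentially with $d$, while $\eta_2$ decreases to $\eta_0$. The method is therefore of interest mainly for models driven by few random numbers. The lower bounds are worst-case statements about black-box models. They do not apply to estimators that use an explicit formula for the discontinuity, such as that of Peng, Fu, Hu, and Heidergott [12].

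**6.2. Conclusion.** The CRN1 exponents of [10] cannot be improved under a jump condition on the parameter alone. When that condition also covers a finite-dimensional seed, they can always be improved, and (1.4) gives the best possible exponent. For $d\ge2s-1$, any improvement in order requires seeds chosen in response to the outputs.

## Appendix 1: Proofs of the upper bounds

*Proof of Lemma* 3.1. Every cube retained at a level $j\ge1$ meets $S$. Hence $R_j$ consists of at most $A2^{j(d-1)}$ cubes, and $\operatorname{vol}R_j\le A2^{-j}$. This also holds for $j=0$. Level $j$ of the search costs at most
$$2^dA2^{(j-1)(d-1)}m_j=O(\nu_j+2^{j(d-1)}).$$
Since $\sum_j\nu_j=O(N+L)$, the bound on the cost follows.

The sets $D_1,\dots,D_L,R_L$ partition $[0,1)^d$. Given Step 1, the estimator is therefore unbiased, with variance at most

$$A^2\sum_{j=1}^L\frac{\operatorname{vol}(D_j)\operatorname{vol}(S\cap D_j)}{\nu_j}+A^2\,\frac{\operatorname{vol}(R_L)\operatorname{vol}(S)}{N}.\tag{A.1}$$

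Suppose that $S$ occupies a fraction $q$ of a cube of level $j$. This cube is contained in $D_j$ with probability at most $(1-q)^{m_j}$, and $q(1-q)^{m_j}\le1/m_j$. Summing over the cubes that meet $S$ gives

$$E\operatorname{vol}(S\cap D_j)\le\frac{A2^{-j}}{m_j}\le\frac{A2^{j(d-2)}}{\nu_j}.$$

As $\operatorname{vol}D_j\le A2^{1-j}$, the expectation of (A.1) is
$$O\Big(\sum_{j=1}^L\frac{2^{j(d-3)}}{\nu_j^2}+\frac{2^{-L}\operatorname{vol}S}{N}\Big).$$
By (3.1), the sum is $O(V_L/N^2)$ in each of the three cases. □

*Proof of Theorem* 3.2. It suffices to estimate the derivative along one coordinate vector $e$. Choose weights such that $\sum_{i=0}^{s-1}\beta_iP(i)=P'(0)$ for every polynomial $P$ of degree less than $s$. In particular, $\sum_i\beta_i=0$. For $0<c\le1$, put
$$f(\omega)=\sum_{i=0}^{s-1}\beta_iX(\theta+ice,\omega).$$
If $\hat I$ is unbiased for $\int f$, Taylor's theorem gives

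$$E\big(\hat I/c-\partial_e\alpha(\theta)\big)^2\lesssim c^{2s-2}+c^{-2}\operatorname{Var}\hat I.\tag{A.2}$$

Under (B2), a cube of side $h$ that meets $J(\theta,t)$ is contained in $J(\theta,t+h)$. Consequently,

$$J(\theta,t)\text{ meets at most }K(t+2^{-j})2^{jd}\text{ cubes of level }j.\tag{A.3}$$

*Case* 1: (B2) *with $d\ge2s-1$.* Let $A_0=Ks\sum_i|\beta_i|$. Outside $J(\theta,sc)$ we have $|f|\le A_0c$. Thus $g=f\,I[\,|f|>A_0c\,]$ vanishes outside $J(\theta,sc)$, a set of volume $O(c)$. One value of $g$ costs $s$ evaluations. By (A.3), Lemma 3.1 applies to $g$ with $A\lesssim1$ whenever $2^{-L}\ge c$.

Use the search estimator for $\int g$, and $N$ independent uniform points for $\int(f-g)$. Since $|f-g|\le A_0c$, the right side of (A.2) is at most a constant times

$$c^{2s-2}+\frac1N+\frac{V_L}{(Nc)^2}+\frac{2^{-L}}{Nc}.\tag{A.4}$$

If $d\ge4$, take
$$c=N^{-\eta_2/(2s-2)},\qquad \ell=N^{-\eta_2/(d-1)},\qquad \ell\le2^{-L}<2\ell.$$
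Then $\ell\ge c$, and (1.4) gives $Nc=\ell^{-(d-2)}$. The first, third, and fourth terms of (A.4) are all of order $\ell^{d-1}=N^{-\eta_2}$. Since $\eta_2\le1$ in this case, the second term is no larger. Also $2^{L(d-1)}\le N$, so the cost is $O(N)$.

The remaining possibility is $(s,d)=(2,3)$. Take $c^2=(\ln N)^{3/2}/N$ and $c\le2^{-L}<2c$. Then $L\lesssim\ln N$, the cost is $O(N)$, and (A.4) is $O((\ln N)^{3/2}/N)$.

*Case* 2: (B2) *with $d\le2s-2$.* We estimate $\alpha(\tilde\theta)$ separately at each point $\tilde\theta=\theta+ice$. Take $L$ with $2^{Ld}\le N<2^{(L+1)d}$, and let $h=2^{-L}$. Evaluate $X(\tilde\theta,\cdot)$ at the centers of the cubes of level $L$, and integrate the resulting step function exactly.

The residual $\rho$ is bounded by $2K$, and $|\rho|\le Kh$ outside $J(\tilde\theta,h)$. Apply the search estimator to $\rho\,I[\,|\rho|>Kh\,]$, as (A.3) permits, and crude Monte Carlo with $N$ points to the rest of $\rho$. The cost is $O(N)$, and the variance is
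$$O(h^2/N+V_L/N^2).$$
For $d\ge3$ we have $V_L\lesssim h^{2-d}\le Nh^2$, and for $d\le2$ we have $V_L=1$. Hence $\operatorname{Var}\hat I\lesssim N^{-1-2/\max(d,2)}$. Set $c^{2s}=N^{-1-2/\max(d,2)}$ in (A.2).

*Case* 3: (B3). Take $h$ as in Case 2, and draw one uniform point independently in each cube of side $h$. The average $\hat I$ of the values of $f$ satisfies

$$\operatorname{Var}\hat I\le\frac12\int_{|v|\le h}\int\big(f(\omega+v)-f(\omega)\big)^2d\omega\,dv\lesssim h^{d+1}.$$

Also $\operatorname{Var}\hat I\le h^d\int f^2\lesssim c/N$, by (B3) with $v=0$. In (A.2), the first bound with $c^{2s}=N^{-1-1/d}$ gives the exponent $(1+1/d)(s-1)/s$. The second with $c^{2s-1}=1/N$ gives $\eta_0$. Use the better choice.

*Case* 4: (B1). Here $|f|\le A_0c$ outside a set of volume $O(c)$, so again $\int f^2\lesssim c$. Use $N$ independent seeds and $c^{2s-1}=1/N$. □

*Proof of Corollary* 3.3. By (B0), the map $\theta\mapsto\theta-\alpha_\theta(\theta)/K$ fixes $\theta^*$ and has Euclidean Lipschitz constant at most $1-1/K$ on $G$. Let $e_n=(E\|\theta_n-\theta^*\|^2)^{1/2}$. Since the projection is nonexpansive, Minkowski's inequality gives
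$$e_{n+1}\le(1-1/K)e_n+O\big(\varepsilon(N_n)^{1/2}\big).$$
Put $\lambda=1+1/K$. All three exponents are at most 2, so $\varepsilon(N_i)^{1/2}\lesssim\lambda^{n-i}\varepsilon(N_n)^{1/2}$ for $i\le n$. As $\lambda(1-1/K)<1$ and $e_1\le2$, iteration yields $e_{n+1}\lesssim\varepsilon(N_n)^{1/2}$.

The total cost is $O(\sum_{i\le n}N_i)=O(N_n)$. For large $C$, stop at the last $n$ for which this deterministic bound is at most $C$; then $N_n\asymp C$. For bounded $C$, return any point of $G$. □

## Appendix 2: Proofs of the lower bounds

The upper bounds in Theorems 4.1 and 4.2 follow from Corollary 3.3 and Remark 2.1. The minimax MSE is nonincreasing in $C$, so it suffices to prove the lower bounds for large $C$. We use sums of functions with random signs, as in Bakhvalov [2], and we also hide their supports.

**A family of models.** Fix a smooth function $\alpha_0$ of compact support with $\alpha_0(\theta)=\|\theta\|^2$ on $G$. Fix also a smooth $\varphi:\mathbb R\to[0,1]$ with bounded derivatives such that $|\varphi'|\le1$, $|\varphi''|\le1$, and $\varphi(y)=1/2+y/8$ on $[-1,1]$. Let $x$ denote the first coordinate of $\theta$. Given weights $b_1,\dots,b_M>0$, put
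$$B^2=\sum_ib_i^2,\qquad c=(10B)^{1/s}.$$
In every application, $c\le1$ for large $C$. The models have the form

$$X(\theta,\omega)=\alpha_0(\theta)+\sum_{i=1}^M\sigma_iY_i(x,\omega),\qquad\int Y_i(x,\omega)\,d\omega=b_i\varphi(x/c).\tag{A.5}$$

Here $|Y_i|\le1$, and $Y_i$ vanishes unless $\omega\in E_i$, where the sets $E_i$ are disjoint. The pairs $(Y_i,E_i)$ may be random. The $\sigma_i$ are independent uniform signs, independent of these pairs.

With $W=\sum_i\sigma_ib_i$, we have $\alpha=\alpha_0+W\varphi(x/c)$. Suppose that $|W|\le10B=c^s$. Then the second term has derivatives of orders up to $s$ bounded by a constant depending only on $s$, and its Hessian has norm at most 1. Thus (B0) holds for $K\ge K_0$, and

$$\theta^*=\big(-W/(16c),0,\dots,0\big).\tag{A.6}$$

Indeed, this point has $|x|\le c/16$, where $\varphi(x/c)$ is linear.

Say that the index $i$ is *hit* if the procedure uses a seed in $E_i$.

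LEMMA A.1. *If $E\sum_{i\ \mathrm{hit}}b_i^2\le B^2/4$, then some model* (A.5) *with $|W|\le10B$ has MSE $\gtrsim B^{2(s-1)/s}$.*

*Proof.* Condition on the pairs $(Y_i,E_i)$ and on the randomization of the procedure. The run reads $\sigma_i$ only when $i$ is hit, even if each evaluation reveals all of $X(\cdot,\omega)$. So, given also the hit indices and their signs, the output is determined and the other signs are independent and uniform.

Let $W_0$ be the part of $W$ due to those other signs. By Markov's inequality, its conditional variance is at least $B^2/2$ with probability at least $1/2$. Conditionally, $EW_0^4\le3(EW_0^2)^2$. On that event, the Paley–Zygmund inequality therefore gives $P(|W_0|\ge B/3)\ge3/16$. By symmetry, $P(|W_0-y|\ge B/3)\ge3/32$ for every $y$.

Let $\hat x$ be the first coordinate of $\hat\theta$. We have shown that $|16c\hat x+W|\ge B/3$ with probability at least $3/64$. On the other hand, $P(|W|>10B)\le1/100$. By (A.6), with probability at least $3/64-1/100$ we have both $|W|\le10B$ and $\|\hat\theta-\theta^*\|\ge B/(48c)$. Finally, $B/c\asymp B^{(s-1)/s}$. □

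LEMMA A.2. *Suppose that each $E_i$ is chosen uniformly among $k_i$ sets, called its slots, independently over $i$, and that $E_i$ determines $Y_i$. Suppose that all slots of all indices are disjoint. If*

$$64\,C\max_i\,(b_i^2/k_i)\le B^2,\tag{A.7}$$

*then every adaptive procedure with budget $C$ satisfies the hypothesis of Lemma* A.1.

*Proof.* Let $T_i$ count the evaluations with seeds in the slots of $i$. Fix all randomness except the choice of $E_i$. Until $i$ is hit, the run agrees with the run on the model with $Y_i$ deleted. Hence the probability of a hit among the first $\lfloor k_i/8\rfloor$ of these evaluations is at most $1/8$. It follows that
$$P(i\text{ is hit})\le\tfrac18+P(T_i>k_i/8)\le\tfrac18+8E[T_i]/k_i.$$
Multiply by $b_i^2$, sum over $i$, and use $\sum_iT_i\le C$. □

For equal weights and $k_i=k$, condition (A.7) reads $Mk\ge64C$.

**Patches.** Write $\omega=(\omega_1,\bar\omega)$. Let $Q\subset[0,1)^{d-1}$ be an open cube of side $\ell$. The *patch* with base $Q$, height $u$, and thickness $w$ is
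$$Y(x,\omega)=I\big[\bar\omega\in Q,\ u<\omega_1<u+w\varphi(x/c)\big].$$
Its set $E$ is $(u,u+w)\times Q$, and its weight is $b=w\ell^{d-1}$. When $d=1$, conditions on $\bar\omega$ are omitted.

Assume that $w\le\min(c,\ell)$. Then $w\varphi(x/c)$ is 1-Lipschitz in $x$. Consequently, $Y$ is constant on the ball of radius $t$ about $(x,\omega)$ unless one of the following holds:

- $\bar\omega$ is within $t$ of $Q$, and $\omega_1$ is within $2t$ of $u$ or of $u+w\varphi(x/c)$;
- $d\ge2$, $\bar\omega$ is within $t$ of $\partial Q$, and $u\le\omega_1\le u+w$.

For fixed $x$, these two sets of seeds have volumes $O(t(\ell+t)^{d-1})$ and $O(wt(\ell+t)^{d-2})$. As $w\le\ell$, the *exceptional volume* of one patch is

$$O\big(t(\ell+t)^{d-1}\big),\tag{A.8}$$

with a constant depending only on $d$. The constants in the verifications of (B1)–(B3) below likewise depend only on $(r,d,s)$, which fixes $K_0$.

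Several constructions use the following *tiling*. Let $1/\ell$ be an integer, and take as bases the $M=\ell^{-(d-1)}$ grid cubes of side $\ell$. Give each patch the thickness
$$w=\ell^a,\qquad a=\max\Big\{1,\frac{d-1}{2s-2}\Big\}.$$
Then $B=w\ell^{(d-1)/2}\ge w^s$, so $w\le\min(c,\ell)$. The bound of Lemma A.1 is

$$B^{2(s-1)/s}=\begin{cases}\ell^{(d+1)(s-1)/s},&d\le2s-1,\\ \ell^{d-1},&d\ge2s-1.\end{cases}\tag{A.9}$$

LEMMA A.3. *For $K\ge K_0$, the tiling satisfies* (B3) *for any choice of heights. It satisfies* (B2) *if all the sets $E_i$ lie in a layer $u_0\le\omega_1\le u_0+\ell$.*

*Proof.* For $t\le2\ell$, the total exceptional volume is $O(Mt\ell^{d-1})=O(t)$, by (A.8). Outside the exceptional set, $X$ equals $\alpha_0$ plus a constant on the ball. This proves both conditions for $t\le\ell$.

For $t>\ell$, the patches contribute at most $2\operatorname{vol}\bigcup_iE_i=2w\le2t$ to the integral in (B3). If they lie in one layer, they all vanish on the ball unless $\omega$ is within $t$ of that layer. Those seeds have volume at most $\ell+2t\le3t$. □

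Whenever $\ell$ and a common number of slots $k$ appear below, we take $1/\ell$ to be the least integer for which $Mk\ge64C$. In each case $Mk$ has the order of a positive power of $1/\ell$, so $Mk\asymp C$.

*Proof of the lower bounds in Theorem* 4.2.

(a) Use the tiling with one common height, uniform on $\{0,w,\dots,(k-1)w\}$, where $k=\lfloor1/w\rfloor$. Condition (B2) holds by Lemma A.3. A prescribed seed is independent of the height, so it lies in $\bigcup_iE_i$ with probability at most $1/k$. The expected number of hit indices is at most $C/k\le M/4$, and Lemma A.1 applies. Since $C\asymp\ell^{-(d-1)-a}$, both lines of (A.9) are of order $C^{-\eta_1}$.

(b) Use the same possible heights, but choose them independently for the different patches. Condition (B3) holds by Lemma A.3. Lemmas A.1 and A.2 give the bound of part (a) for every adaptive procedure.

(c) Take $M$ patches whose base is the whole of $(0,1)^{d-1}$, with thickness $w=M^{-1-1/(2s-2)}$. Place patch $i$ independently and uniformly in one of $k=\lfloor1/(Mw)\rfloor$ disjoint slots within $(i-1)/M<\omega_1<i/M$. Then $B=M^{-s/(2s-2)}$ and $c\ge Mw$.

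As $x$ varies, the top of each patch moves at speed at most $w/c$. So $X(\cdot,\omega)-\alpha_0$ is constant on a given ball of radius $t$, except for seeds of total volume at most $2Mwt/c\le2t$. Thus (B1) holds. Take the least $M$ with $Mk\ge64C$. Then $C\asymp M^{1/\eta_0}$, and Lemmas A.1 and A.2 give an MSE $\gtrsim1/M\asymp C^{-\eta_0}$. □

*Proof of the lower bound in Theorem* 4.1.

*Case* 1: $d=1$. The construction for Theorem 4.2(b) has a single patch, so it satisfies (B2) by Lemma A.3. Here $\eta_2=\eta_1$.

*Case* 2: $2\le d\le2s-2$. Let the $E_i$ be the $M=\ell^{-d}$ open grid cubes of side $\ell$, with $k=1$. Put
$$Y_i(x,\omega)=\operatorname{dist}(\omega,\mathbb R^d\setminus E_i)\,\varphi(x/c).$$
Then $b_i\asymp\ell^{d+1}$, $B\asymp\ell^{1+d/2}$, and $c\asymp\ell^{(d+2)/(2s)}\gtrsim\ell$. The models are therefore globally Lipschitz, with a constant depending only on $(r,d,s)$, and (B2) holds. Since $C\asymp\ell^{-d}$, Lemmas A.1 and A.2 give an MSE $\gtrsim\ell^{(d+2)(s-1)/s}\asymp C^{-\eta_2}$.

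*Case* 3: $d\ge2s-1$ *and* $(s,d)\ne(2,3)$. Use the tiling with independent heights, uniform on $\{0,w,\dots,(k-1)w\}$, where now $k=\lfloor\ell/w\rfloor$. All patches lie in the layer $0\le\omega_1\le\ell$, so (B2) holds. We have $C\asymp\ell^{-(d-2)-a}$, and Lemmas A.1 and A.2 give an MSE $\gtrsim\ell^{d-1}$. This is of order $C^{-\eta_2}$, because
$$\frac{d-2+a}{d-1}=1+\frac1{2s-2}-\frac1{d-1}=\frac1{\eta_2}.$$

*Case* 4: $(s,d)=(2,3)$. We hide patches at many scales at once. Let $L$ be the largest perfect square with $2^{8L}\le C$, so that $L\asymp\ln C$. Let $w$ be the power of 2 with
$$L^2/(128C)<w\le L^2/(64C).$$
For large $C$,

$$4^L\sqrt L\,w\le1.\tag{A.10}$$

For $j=1,\dots,L$, divide the layer $2^{-j}\le\omega_1<2^{1-j}$ into its $4^j$ cubes of level $j$. In each cube, place one patch with base side $\ell_j=2^{-j}/\sqrt L$ and thickness $w_j=2^jw$. Its slots are the boxes of these dimensions that tile the cube, and the slots are chosen independently and uniformly. Indexing the quantities by level, we have

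$$k_j=\frac{L4^{-j}}{w},\qquad b_j=\frac{w2^{-j}}{L},\qquad\frac{b_j^2}{k_j}=\frac{w^3}{L^3},\qquad B^2=\sum_{j=1}^L4^jb_j^2=\frac{w^2}{L}.$$

Thus (A.7) holds. By (A.10), $w_j\le\ell_j$ and $w_j^2\le B\le c^2$, so (A.8) applies.

The levels with $2^{-j}\ge t$ have total exceptional volume at most a constant times
$$\sum_{j\le L:\ 2^{-j}\ge t}4^jt(\ell_j^2+t^2)=t\sum_{j\le L:\ 2^{-j}\ge t}\Big(\frac1L+4^jt^2\Big)\le3t.$$
The patches of the other levels lie in $\{\omega_1<2t\}$ and add at most $3t$. Hence (B2) holds. Lemmas A.1 and A.2 give an MSE
$$\gtrsim B=w/\sqrt L\asymp(\ln C)^{3/2}/C.\qquad\square$$
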